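\documentclass[11pt]{article}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Quantitative Structural Stability of\\ Undirected Graphs and Step-graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how stable a linear network with a prescribed undirected topology can be made. An undirected graph supports a Hurwitz matrix exactly when it has a Hamiltonian decomposition and a self-loop in each component. This criterion motivates the $H$-property of graphons, but it says nothing about robustness or speed of convergence. To a graph we assign its \emph{margin}, the largest stability radius of a matrix of norm at most one supported by the graph. We prove that every structurally stable undirected graph on $n$ nodes has margin at least $n^{-O(\log n)}$, whereas a structurally stable directed graph can have margin $e^{-\Omega(\sqrt n)}$. If, in addition, a matching covers the nodes without self-loops, then the margin is at least $1/(20n)$, which is the optimal order, and it is determined up to logarithmic factors by the vertex expansion of the loop-free sets. Finally, for a step-graphon with connected skeleton graph, the following holds with probability tending to one: if the sampled graph has a Hamiltonian decomposition, then its margin is of order $k/n$ for every placement of $k\ge1$ self-loops.
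\end{abstract}

\section{Introduction}\label{sec:intro}

Structural stability, introduced in~\cite{belabbas2013}, is the property that a network topology can sustain asymptotically stable linear dynamics. For undirected topologies it was characterized in~\cite{kirkoryan2014}: the graph needs a self-loop in each component and a Hamiltonian decomposition, that is, a cover of its nodes by disjoint cycles. The criterion led to the study of random topologies, first of Erd\H{o}s--R\'enyi type~\cite{bk2020} and then sampled from graphons. A graphon has the $H$-property if its samples have a Hamiltonian decomposition with probability tending to one. Belabbas, Chen and Ba\c{s}ar found necessary conditions for step-graphons~\cite{bcb2021}. In~\cite{bcb2022} they showed that these are essentially sufficient for line graphons, whose skeleton is a line with a self-loop at one end, and they gave a borderline example in which the probability tends to $1/2$. Later work treats general step-graphons~\cite{bc2022}, the borderline case~\cite{gc2025}, rates of convergence~\cite{ghc2026}, Hamilton cycles for arbitrary graphons~\cite{ghp2026}, and directed step-graphons~\cite{chen2025,belabbas2026}. We also mention~\cite{prp2026} on deterministic directed graphs.

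As far as stability is concerned, these works address whether a stable matrix \emph{exists}. For a large network this is a weak guarantee. The usual existence argument, which goes back to~\cite{fisher1958}, adds one node at a time, each on a slower time scale than the last. It leaves open the possibility that, with bounded gains, every stable matrix on the graph converges exponentially slowly and is destabilized by an exponentially small error. Such effects do occur. Controllable networks can require exponentially large control energy~\cite{pzb2014}. A homogeneous chain of $n$ oscillators damped at its ends relaxes at a rate of order $n^{-3}$, and a disordered chain at an exponentially small rate~\cite{becker2024}.

We ask in this paper how large the stability radius and the decay rate can be, given the graph and a bound on the norm of the matrix. We are not aware of earlier general bounds for this problem. We prove three results.

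First, every structurally stable undirected graph sustains the decay rate $n^{-O(\log n)}$, with overshoot at most $2$. The rate is polynomial if some Hamiltonian decomposition has boundedly many odd cycles of length at least three. It is $1/(10n)$, which is optimal up to the constant, if some decomposition has none; we call such graphs \emph{matchable}. Second, the stability radius is always bounded above in terms of a vertex expansion, and for matchable graphs this bound is attained up to logarithmic factors. Third, for step-graphons with connected skeleton, the $H$-property implies a stability radius proportional to the fraction of nodes with self-loops, wherever these are placed.

The starting point is the line with a self-loop at one end, the skeleton studied in~\cite{bcb2022}. It is also the pattern of the Schwarz form of a Hurwitz matrix~\cite{schwarz1956}. A well-damped system on this line can be transplanted to a tree by the inverse spectral construction of Duarte~\cite{duarte1989} and of Hassani Monfared and Mallik~\cite{hm2015}. The main difficulty comes from odd cycles. They create modes which the self-loop does not see, and damping these modes requires control of the edge weights that the construction produces.

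The paper is organized as follows. Section~\ref{sec:margin} defines the margin. Section~\ref{sec:results} introduces two graph parameters and states the theorems. Section~\ref{sec:stable} proves the general lower bound. Section~\ref{sec:exp} treats expansion and graphons, and gives examples that limit possible improvements. Conclusions follow.

\section{The stability margin}\label{sec:margin}

Let $G=(V,E)$ be an undirected graph on $n$ nodes, and let $L\subseteq V$ be the set of nodes with a self-loop. Norms are Euclidean norms and the induced operator norms. We write $e_v$ for the coordinate vector of node $v$.

\medskip\noindent
{\bf Structural stability:} Let $\Sigma(G)$ be the space of real matrices $A=[a_{uv}]$ with $a_{uv}=0$ whenever $(u,v)\notin E$. The matrices need not be symmetric. The graph is \emph{stable} if $\Sigma(G)$ contains a Hurwitz matrix, i.e., one whose eigenvalues have negative real parts. A \emph{Hamiltonian decomposition} is a cover of $V$ by disjoint cycles, where a self-loop counts as a cycle of length one and an edge as a cycle of length two. By~\cite{kirkoryan2014} (see also~\cite[Theorem~2.2]{bk2020}), $G$ is stable if and only if it has a Hamiltonian decomposition and each of its components meets $L$.

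\medskip\noindent
{\bf Margin:} The \emph{stability radius} $r(A)$ of a Hurwitz matrix is the least norm of a complex matrix $\Delta$ such that $A+\Delta$ is not Hurwitz~\cite{hp1986}. Equivalently,
$$
1/r(A)=\sup_{\re z\ge0}\|(zI-A)^{-1}\|.
$$
We set $r(A)=0$ if $A$ is not Hurwitz.

\begin{definition}[Margin]
The {\bf margin} of $G$ is
$$\rho(G):=\sup\{r(A)\mid A\in\Sigma(G),\ \|A\|\le1\}.$$
The graph {\bf sustains the rate} $\delta>0$ if some $A\in\Sigma(G)$ with $\|A\|\le1$ satisfies $\|e^{tA}\|\le2e^{-\delta t}$ for all $t\ge0$.
\end{definition}

Thus $G$ is stable if and only if $\rho(G)>0$. If $G$ sustains the rate $\delta$, then $\rho(G)\ge\delta/2$, as one sees by taking Laplace transforms. We prove lower bounds for the rate and upper bounds for the margin, so that each bound applies to both.

\medskip\noindent
{\bf Graphons:} A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $G_n\sim W$, draw independent uniform coordinates $y_1,\dots,y_n\in[0,1]$, and join distinct nodes $i,j$ independently with probability $W(y_i,y_j)$. We write $G_n^L$ for $G_n$ with self-loops added on a set $L$, and abbreviate ``with probability tending to one'' to a.a.s. The graphon is \emph{connected} if $\int_{X\times X^c}W>0$ for every $X$ of measure strictly between $0$ and $1$. Its \emph{degree} at $y$ is $\int_0^1W(y,y')\,dy'$.

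A \emph{step-graphon} is constant on the products of $q$ intervals that partition $[0,1]$. Its \emph{skeleton graph} $S$ has nodes $1,\dots,q$, with an edge $(i,j)$, possibly a self-loop, when $W$ is nonzero on the corresponding rectangle. The \emph{edge polytope} $\cX(S)$ is the convex hull of the vectors $z_f:=(e_i+e_j)/2$ over the edges $f=(i,j)$ of $S$.

\section{Graph parameters and main results}\label{sec:results}

\subsection{Odd cycle number and expansion}

\begin{definition}[Odd cycle number]
If $G$ has a Hamiltonian decomposition, let $\nu(G)$ be the least number of odd cycles of length at least three in one. The graph is {\bf matchable} if $\nu(G)=0$, that is, if some matching covers $V\setminus L$.
\end{definition}

Every stable graph that is bipartite apart from its self-loops is matchable. So is every graph with a Hamilton cycle and at least one self-loop.

\begin{definition}[Expansion]
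For $X\subseteq V$, let $\partial X$ be the set of nodes outside $X$ with a neighbor in $X$. The {\bf expansion} $h(G)$ is the largest $h\in[0,1]$ such that $|\partial X|\ge h|X|$ for all $X\subseteq V\setminus L$.
\end{definition}

Note that $h(G)>0$ exactly when every component of $G$ meets $L$.

\subsection{Bounds on the margin}

\begin{theorem}\label{thm:gap}
There is an absolute constant $C$ such that every stable undirected graph $G$ on $n\ge2$ nodes sustains the rate
$$n^{-C\ln(\nu(G)+2)}.$$
If $G$ is stable and matchable, then it sustains the rate $1/(10n)$.
\end{theorem}

\begin{theorem}\label{thm:exp}
Let $G$ be an undirected graph on $n$ nodes with $h:=h(G)>0$. Then
\begin{equation}\label{eq:upper}
\rho(G)\le\min\Big\{\frac{|L|}{n},\ 3h\ln\frac3h\Big\}.
\end{equation}
If $G$ is matchable, then it sustains the rate $h/(40(1+\ln|L|))$, and hence
$$
\frac{h}{80(1+\ln|L|)}\le\rho(G)\le3h\ln\frac3h .
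$$
\end{theorem}

In particular, every connected matchable graph with exactly one self-loop has margin between $1/(20n)$ and $1/n$, whether it is a line or a complete graph. For sampled graphs the logarithms disappear.

\begin{theorem}\label{thm:graphon}
Let $W$ be a nonzero step-graphon with connected skeleton graph. There is $c=c(W)>0$ such that $G_n\sim W$ a.a.s.\ has the following property. If $G_n$ has a Hamiltonian decomposition, then for every nonempty set $L$ of nodes, $G_n^L$ sustains the rate $2c|L|/n$, and
$$
c\,\frac{|L|}{n}\le\rho(G_n^L)\le\frac{|L|}{n}.
$$
The same holds for every connected graphon with degrees bounded away from zero, with ``Hamilton cycle'' in place of ``Hamiltonian decomposition''.
\end{theorem}

Suppose, for instance, that node $i$ receives a self-loop independently with probability $W(y_i,y_i)$. For a line graphon, $|L|$ is then a.a.s.\ of order $n$. Thus every line graphon with the $H$-property a.a.s.\ sustains a rate \emph{independent of $n$}.

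The borderline graphon of~\cite{bcb2022} vanishes on $[0,\frac12)^2$ and is a positive constant elsewhere. With probability tending to $1/2$, most coordinates lie in $[0,\frac12)$, and then the margin is zero. With probability tending to $1/2$, $G_n$ has a Hamiltonian decomposition~\cite[Proposition~2]{bcb2022}. Hence the margin is a.a.s.\ either zero or above a positive constant: it does not deteriorate gradually at this borderline.

\section{The margin of stable graphs}\label{sec:stable}

In this section we prove Theorem~\ref{thm:gap}. We begin with some preliminaries on trees.

\subsection{On skew-symmetric matrices on trees}\label{ssec:trees}

Call a finite positive measure $\mu$ on $\R$ \emph{admissible of size $m$} if it is symmetric about $0$ and consists of exactly $m$ atoms. Then $0$ is an atom if and only if $m$ is odd. Let $|\mu|$ be the total mass, and set
$$
f_\mu(s):=\sum_\lambda\frac{\mu(\{\lambda\})}{s-i\lambda},\qquad p_\mu(s):=\prod_\lambda(s-i\lambda),
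$$
where $\lambda$ runs over the atoms. The function $\sum_\lambda\mu(\{\lambda\})/(x-\lambda)$ is odd and decreasing between its poles, so it has one simple zero between any two consecutive atoms. Expanding its reciprocal in partial fractions gives
\begin{equation}\label{eq:strip}
\frac{|\mu|}{f_\mu(s)}=\frac{p_\mu(s)}{p_{\mu'}(s)}=s+f_{\mu'}(s),
\end{equation}
where $\mu'$ is admissible of size $m-1$ and its atoms strictly interlace those of $\mu$.

Let $T$ be a tree with root $o$. Denote by $T_v$ the subtree formed by $v$ and its descendants, and by $n_v$ its number of nodes. We call $T$ \emph{matchable} if a matching covers all its nodes except possibly $o$. In that case, $n_c$ is even for every child $c$ of $v$ that is not matched to $v$. So each node has at most one child $c$ with $n_c$ odd.

Let $\mu$ be an admissible probability measure of size $n_o$. A \emph{splitting} of $\mu$ along $T$ is a family of admissible measures $\mu_v$ of sizes $n_v$ such that
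$$
\mu_o=\mu,\qquad \mu_v'=\sum_{c\text{ child of }v}\mu_c .
$$
If $T$ is matchable, splittings can be built from the root down. One hands out the pairs of atoms $\pm\lambda$ of $\mu_v'$ to the children in any way that gives the right sizes, and gives the atom $0$, if present, to the odd child.

Given a splitting, the \emph{weight} of the edge joining $v$ to its parent $u$ is $b_v:=|\mu_v|^{1/2}$; we also set $b_o:=1$. Define the skew-symmetric matrix $J\in\Sigma(T)$ by $J_{vu}=-J_{uv}=b_v$, and let $J_v$ be its principal submatrix on $T_v$. The next lemma is the construction of~\cite{duarte1989,hm2015}, written in terms of measures.

\begin{lemma}\label{lem:tree}
For every node $v$, we have $b_v^2\,e_v^\top(sI-J_v)^{-1}e_v=f_{\mu_v}(s)$. Consequently, the eigenvalues of $J_v$ are the numbers $i\lambda$ with $\lambda$ an atom of $\mu_v$, they are simple, and a unit eigenvector $x$ for $i\lambda$ satisfies $b_v^2|x_v|^2=\mu_v(\{\lambda\})$.
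\end{lemma}

\begin{proof}
By the Schur complement formula and induction from the leaves, the reciprocal of $e_v^\top(sI-J_v)^{-1}e_v$ is $s+\sum_cf_{\mu_c}(s)=s+f_{\mu_v'}(s)$. Now use~\eqref{eq:strip}, and compare poles and residues.
\end{proof}

\subsection{Matchable graphs}\label{ssec:matchable}

\begin{proposition}\label{prop:tree}
A matchable rooted tree on $n$ nodes, with a self-loop at its root, sustains the rate $1/(10n)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:tree} to a line and the uniform measure on the points $(j-\frac{n+1}2)/n$, $1\le j\le n$. We obtain a real skew-symmetric matrix $K$ and a real unit vector $a$ with this spectral measure. For every $x$, the function $|a^\top e^{tK}x|^2$ has period $2\pi n$, and its integral over a period is $2\pi\|x\|^2$. Set
$$
\delta:=\frac{\ln2}{2\pi n}>\frac1{10n},\qquad D:=K-\delta I,\qquad P:=\int_0^\infty e^{tD^\top}aa^\top e^{tD}\,dt .
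$$
The factor $e^{-2\delta t}$ varies by a ratio of $4$ over each period, so $P$ is positive definite with condition number at most $4$. Hence $A_0:=P^{1/2}DP^{-1/2}$ satisfies
$$
\|e^{tA_0}\|\le2e^{-\delta t},\qquad\|A_0\|\le2\Big(\frac{n-1}{2n}+\delta\Big)\le1 .
$$
Since $D^\top P+PD=-aa^\top$, we can write $A_0=J_0-\gamma ee^\top$, with $J_0$ real and skew-symmetric, $e$ a real unit vector, and $\gamma>0$. Because $A_0$ is Hurwitz, no eigenvector of $J_0$ is orthogonal to $e$. So the spectral measure of $-iJ_0$ at $e$ is admissible of size $n$.

Split this measure along the tree. By Lemma~\ref{lem:tree}, a unitary map carries $(J_0,e)$ to $(J,e_o)$. The real matrix $J-\gamma e_oe_o^\top$ has the required pattern and is unitarily equivalent to $A_0$.
\end{proof}

Now let $G$ be stable, and fix a Hamiltonian decomposition attaining $\nu(G)$. An odd cycle of length at least three in it avoids $L$, since otherwise it could be replaced by a self-loop and edges. Break the even cycles into edges, and then break each edge with both ends in $L$ into two self-loops. We call the resulting parts \emph{cells}. A cell is a node of $L$, an edge with at most one end in $L$, or one of $\nu(G)$ odd cycles avoiding $L$.

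Contract the cells, and take a spanning forest in which each tree contains exactly one cell meeting $L$. This partitions $V$ into connected \emph{pieces}, each a union of cells with exactly one self-loop. By using block diagonal matrices, it suffices to treat each piece separately.

A piece none of whose cells is an odd cycle of length at least three has a spanning tree containing its edge cells. Rooted at the self-loop, this tree is matchable, so Proposition~\ref{prop:tree} applies. This proves the second assertion of Theorem~\ref{thm:gap}, also for $n=1$.

\subsection{Balanced weights}\label{ssec:balanced}

To damp the mode carried by an odd cycle, we need it to be appreciably large at two adjacent nodes. Its entries will be \emph{alternating products} $b_1b_2^{-1}b_3b_4^{-1}\cdots$ of the consecutive weights along paths. We now choose a splitting for which these products are under control.

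In this subsection and the next, $C$ denotes an absolute constant that may change from line to line. We write $x\lesssim y$ if $x\le n^Cy$, and $x\approx y$ if $x\lesssim y\lesssim x$.

\begin{proposition}\label{prop:balanced}
Let $T$ be a matchable rooted tree with at least $3$ and at most $n$ nodes, of which at most $\nu$ are marked, where $\nu\ge1$. Let $T^*$ be the subtree spanned by the root and the marked nodes. There is a splitting along $T$ whose matrix $J$ has the following properties.
\begin{enumerate}
\item[(i)] We have $\|J\|\le n$. The eigenvalues of $J$ are simple and at least $n^{-2}$ apart, and the nonzero ones have modulus at least $1/n$. Every unit eigenvector $x$ has $|x_o|^2\ge1/n$. For all real $\lambda$ and all complex vectors $x$,
\begin{equation}\label{eq:hautus}
\|x\|\lesssim\|(J-i\lambda I)x\|+|x_o| .
\end{equation}
\item[(ii)] The alternating product along any path in $T^*$ lies between $n^{-C\ln(\nu+2)}$ and $n^{C\ln(\nu+2)}$.
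\end{enumerate}
\end{proposition}

To establish the proposition, we follow a potential down the tree. For an admissible $\mu$ of size $m\ge2$ and an integer $d\ge1$, let
$$
\Phi(\mu,d):=\sum_\lambda\frac{\lambda^{2d}\,p_\mu(1)^2}{\mu(\{\lambda\})\,|p_\mu'(i\lambda)|^2},
$$
where $p_\mu'$ is the derivative of $p_\mu$. For a finite set $U$ of positive numbers and an integer $B\ge0$, let
$$
\ell_U(u):=\prod_{w\in U\setminus\{u\}}\frac{1+w}{|u-w|},\qquad\Lambda(U,B):=\sum_{u\in U}u^B\ell_U(u).
$$
The numbers $\ell_U(u)$ are the absolute values at $-1$ of the Lagrange basis polynomials of $U$. If $U$ is the set of squares of the nonzero atoms of $\mu$ and $\epsilon\in\{0,1\}$ is the parity of $m$, then $p_\mu(s)=s^\epsilon\prod_{u\in U}(s^2+u)$. Therefore
\begin{equation}\label{eq:phiu}
\Phi(\mu,d)=\sum_{u\in U}\frac{u^{d-1-\epsilon}(1+u)^2\,\ell_U(u)^2}{2\mu(\{\sqrt u\})}.
\end{equation}

We need two lemmas. The first describes the passage from $\mu$ to $\mu'$.

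\begin{lemma}\label{lem:strip}
If $1\le d\le m-2$, then $\Phi(\mu',d)=\Phi(\mu,d)\,f_\mu(1)^2/|\mu|$.
\end{lemma}

\begin{proof}
Write $p=p_\mu$ and $\tilde p=p_{\mu'}$, and let $\lambda$ and $\xi$ run over the atoms of $\mu$ and $\mu'$. By~\eqref{eq:strip}, $\mu(\{\lambda\})=|\mu|\tilde p(i\lambda)/p'(i\lambda)$ and $\mu'(\{\xi\})=p(i\xi)/\tilde p'(i\xi)$. Thus
$$
\Phi(\mu,d)=\frac{p(1)^2}{|\mu|}\sum_\lambda\frac{\lambda^{2d}}{|p'(i\lambda)\tilde p(i\lambda)|},\qquad
\Phi(\mu',d)=\tilde p(1)^2\sum_\xi\frac{\xi^{2d}}{|p(i\xi)\tilde p'(i\xi)|}.
$$
Consider the rational function $x^{2d}/\big(\prod_\lambda(x-\lambda)\prod_\xi(x-\xi)\big)$. Its residues add up to zero, since $2d\le2m-4$. By interlacing, they are nonnegative at the points $\lambda$ and nonpositive at the points $\xi$. So the two sums above are equal. Finally, $f_\mu(1)=|\mu|\tilde p(1)/p(1)$.
\end{proof}

The second lemma selects the atoms for one child. The potential of the remaining atoms must not increase at all, because a path can pass by a number of children proportional to $n$. The selected set is a variant of the weighted Fekete points of potential theory~\cite{saff1997}.

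\begin{lemma}\label{lem:select}
Let $U$ be a set of $k$ positive numbers, and let $R:=\max U/\min U$. Let $\alpha,\beta,B$ be nonnegative integers with $\alpha+\beta\ge1$ and $\beta\le B\le k-\alpha$. Then there is $I\subseteq U$ with $|I|=\alpha+\beta$ such that
\begin{equation}\label{eq:lossless}
u^{-\beta}\prod_{w\in I}\frac{|u-w|}{1+w}\le1\qquad\text{for all }u\in U\setminus I,
\end{equation}
and $\Lambda(I,\beta)\le kR\,\Lambda(U,B)$.
\end{lemma}

\begin{proof}
For $I\subseteq U$, set
$$D(I):=\prod_{\substack{w,w'\in I\\ w<w'}}(w'-w)\prod_{w\in I}w^{-\beta}.$$
If $|I|=\alpha+\beta$, let $\Pi(I)$ be the product of the $\alpha$ largest elements of $I$. Choose $I$ of this size to maximize $D(I)\Pi(I)$.

Let $u\in U\setminus I$. Let $u_*$ be the $(\beta+1)$th smallest element of $I\cup\{u\}$, and let $I'$ consist of the other elements. Then
$$
\frac{u^{-\beta}\prod_{w\in I}|u-w|}{\Pi(I)}=\frac{D(I\cup\{u\})}{D(I)\Pi(I)}\le\frac{D(I'\cup\{u_*\})}{D(I')\Pi(I')}
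=\prod_{\substack{w\in I'\\w>u_*}}\Big(1-\frac{u_*}w\Big)\prod_{\substack{w\in I'\\w<u_*}}\Big(1-\frac w{u_*}\Big).
$$
The right side is at most $1$, and $\Pi(I)\le\prod_{w\in I}(1+w)$. This gives~\eqref{eq:lossless}.

Next, fix $w\in I$ and set $g(u):=u^{-\beta}\prod_{w'\in I\setminus\{w\}}|u-w'|$. Exchanging $w$ for $u\in U\setminus I$ multiplies $D(I)$ by $g(u)/g(w)$, and multiplies $\Pi(I)$ by at least $1/R$. By maximality, $g\le R\,g(w)$ on $U$. The polynomial $u^{B-\beta}\prod_{w'\in I\setminus\{w\}}(u-w')$ has degree $B+\alpha-1\le k-1$. Interpolating it on $U$ and evaluating at $-1$ yields
$$
\prod_{w'\in I\setminus\{w\}}(1+w')\le\sum_{u\in U}\ell_U(u)u^Bg(u)\le R\,g(w)\,\Lambda(U,B).
$$
This says that $w^\beta\ell_I(w)\le R\,\Lambda(U,B)$. Summing over $w$ completes the proof.
\end{proof}

We can now prove Proposition~\ref{prop:balanced}.

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
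\emph{Step 1: The exponents.}
A node $v$ with $n_v\ge3$ has a child that is not a leaf, because it has at most one odd child. Among these children, choose one whose subtree has the most marked nodes, and call it the \emph{preferred} child $v^+$.

Let $\epsilon_v\in\{0,1\}$ be the parity of $n_v$. We define integers $d_v$ and $\beta_v:=\lfloor d_v/2\rfloor$ from the leaves up, by
$$
d_v:=n_v-1\quad\text{if }n_v\le2,\qquad d_v:=d_{v^+}+\sum_{c\ne v^+}(2\beta_c+\epsilon_c)\quad\text{if }n_v\ge3,
$$
where $c$ runs over the children of $v$. If $d_c\le n_c-1$, then $2\beta_c+\epsilon_c\le n_c$. By induction, $1\le d_v\le n_v-2$ whenever $n_v\ge3$. Set $\alpha_v:=\lfloor n_v/2\rfloor-\beta_v\ge0$.

\smallskip\noindent
\emph{Step 2: The measure at the root.}
Let $\mu_o$ be the uniform probability measure on the points
$$
\pm2j\ \ (1\le j\le\alpha_o),\qquad\pm\frac1{2j}\ \ (1\le j\le\beta_o),\qquad\text{and }0\text{ if }n_o\text{ is odd}.
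$$
By Lemma~\ref{lem:tree}, the spectral assertions in (i) hold for every splitting of $\mu_o$. To prove~\eqref{eq:hautus}, write $x=a\phi+y$, where $\phi$ is a unit eigenvector whose eigenvalue is closest to $i\lambda$, and $y\perp\phi$. Then $\|y\|\le2n^2\|(J-i\lambda I)x\|$ and $|a|\le\sqrt n\,(|x_o|+\|y\|)$.

We deduce that, for every splitting of $\mu_o$ and every atom $\lambda$ of any $\mu_v$,
\begin{equation}\label{eq:apriori}
\mu_v(\{\lambda\})\approx1,\qquad b_v\approx1,\qquad|\lambda|\approx1\ \text{ if }\lambda\ne0 .
\end{equation}
This is clear for $v=o$. For $v\ne o$, the upper bounds follow from $\|J\|\le n$. For the lower bounds, let $u$ be the parent of $v$. A vector $x$ supported on $T_v$ has $x_o=0$ and $Jx=J_vx-b_vx_ve_u$. Applying~\eqref{eq:hautus} to a unit eigenvector of $J_v$ gives $\mu_v(\{\lambda\})=b_v^2|x_v|^2\gtrsim1$. If $\lambda\neq0$, some unit combination $x$ of the eigenvectors for $\pm i\lambda$ has $x_v=0$. Then~\eqref{eq:hautus}, used at frequency zero, gives $|\lambda|=\|Jx\|\gtrsim1$.

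Every partial splitting can be completed, so~\eqref{eq:apriori} is available while we construct ours. Let $\mu$ be the restriction of some $\mu_v$ or $\mu_v'$ to a symmetric set of at least two atoms, and let $U$ be the associated set of squares. By~\eqref{eq:phiu} and~\eqref{eq:apriori},
\begin{equation}\label{eq:compare}
\Phi(\mu,d)\approx\Lambda(U,B)^2\qquad\text{whenever }d\ge1\text{ and }|d-2B|\le2 .
\end{equation}

We also have $\Phi(\mu_o,d_o)\lesssim1$. Indeed, let $U$ be the set of squares for $\mu_o$. For $u=4l^2\in U$,
$$
u^{\beta_o}\ell_U(u)=\prod_{j\le\alpha_o,\ j\ne l}\frac{1+1/(4j^2)}{|1-l^2/j^2|}\ \prod_{j\le\beta_o}\frac{1+1/(4j^2)}{1-1/(16l^2j^2)} .
$$
Euler's product for the sine gives $\prod_{j\ge1,\,j\ne l}|1-l^2/j^2|=1/2$, and the factors with $j>\alpha_o$ are less than $1$. So the displayed expression is bounded by an absolute constant. For $u=1/(4l^2)$, one gets $u$ times the same expression with $\alpha_o$ and $\beta_o$ exchanged. Now use~\eqref{eq:compare}.

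\smallskip\noindent
\emph{Step 3: The splitting.}
There is no choice to make at a node with $n_v\le2$. If $n_v\ge3$, start from $(\mu,d):=(\mu_v',d_v)$ and serve the children $c\ne v^+$ one at a time, as follows.

Let $U$ be the set of squares for the current $\mu$. Let $B$ be the sum of $\beta_{c'}$ over the children $c'$ not yet served, including $c$ and $v^+$. The size of $U$ is the sum of $\alpha_{c'}+\beta_{c'}$ over the same children, so $\beta_c\le B\le|U|-\alpha_c$. Take $I$ from Lemma~\ref{lem:select} with $(\alpha,\beta)=(\alpha_c,\beta_c)$; if $c$ is a leaf, take $I=\emptyset$. Move the atoms $\pm\sqrt w$, $w\in I$, from $\mu$ to $\mu_c$, together with the atom $0$ if $\epsilon_c=1$. Then decrease $d$ by $2\beta_c+\epsilon_c$. At the end, the remaining measure is $\mu_{v^+}$ and the remaining exponent is $d_{v^+}$.

Throughout the process, $d\ge d_{v^+}\ge1$. Also $0\le d-2B\le2$, since at most one child is odd. Serving a child multiplies each surviving term of~\eqref{eq:phiu} by the square of the left side of~\eqref{eq:lossless}. So $\Phi(\mu,d)$ never increases.

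Write $\Phi_v:=\Phi(\mu_v,d_v)$ and $\theta_v:=f_{\mu_v}(1)/b_v$. By Lemma~\ref{lem:strip}, the initial value of $\Phi(\mu,d)$ is $\theta_v^2\Phi_v$. Using the last assertion of Lemma~\ref{lem:select} and~\eqref{eq:compare} for the children $c\ne v^+$ that are not leaves, we obtain
\begin{equation}\label{eq:recursion}
\Phi_{v^+}\le\theta_v^2\Phi_v,\qquad\Phi_c\lesssim\theta_v^2\Phi_v .
\end{equation}

\smallskip\noindent
\emph{Step 4: Alternating products.}
We record three facts on the numbers $\theta_v$.
\begin{enumerate}
\item[(a)] We have $b_v/(1+n^2)\le\theta_v\le b_v$, so $\theta_v\approx1$.
\item[(b)] The product of $\theta$ over the nodes of a downward path from $w$ to $v$ is $\lesssim1$. Indeed, solving $(I-J_w)x=b_we_w$ from the top down gives $x_w=\theta_w$, and $x_c=\theta_cx_u$ for each child $c$ of a node $u$. So the product equals $x_v$, and $\|x\|\le b_w$ because $J_w$ is skew-symmetric.
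\item[(c)] If $c$ is a child of $v$, then $\theta_v\theta_c\le b_v/b_c$, because $f_{\mu_v}(1)\le b_v^2/f_{\mu_c}(1)$ by~\eqref{eq:strip}.
\end{enumerate}

Let $v\in T^*$ with $n_v\ge3$. On the path from $o$ to $v$, each step to a non-preferred child at least halves the number of marked nodes in the subtree. So there are at most $\log_2\nu$ such steps. Continue from $v$ through preferred children until a node $z$ with $n_z=2$ is reached. By~\eqref{eq:phiu} and~\eqref{eq:apriori}, $\Phi_z\approx1$. Since $\Phi_o\lesssim1$, iterating~\eqref{eq:recursion} shows that the product of $\theta$ from $o$ to the parent of $z$ is at least $n^{-C\ln(\nu+2)}$. By (b), a bound of the same form holds on every subpath. By (a), it persists when we append at most two nodes with subtrees of size at most $2$. Hence it holds on every downward path in $T^*$.

For a downward path $v_0,\dots,v_{2m}$ in $T^*$, fact (c) now gives
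$$
\prod_{j=1}^m\frac{b_{v_{2j-1}}}{b_{v_{2j}}}\ge\prod_{j=1}^{2m}\theta_{v_j}\ge n^{-C\ln(\nu+2)} .
$$
The same inequality for the path $v_1,\dots,v_{2m-1}$, together with $b_{v_1}\approx b_{v_{2m}}\approx1$, gives the corresponding upper bound. An arbitrary path in $T^*$ consists of at most two downward paths of even length and at most two further edges. This proves (ii).
\end{proof}

\subsection{Graphs with odd cycles}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Subsection~\ref{ssec:matchable}, it remains to treat a piece with $\nu$ cells that are odd cycles of length at least three, where $1\le\nu\le\nu(G)$. Let $o$ be its node with a self-loop. The \emph{odd cells} are these cycles $\Gamma_1,\dots,\Gamma_\nu$, and $\{o\}$ if it is a cell. We write $Q$ for quantities of the form $n^{C\ln(\nu+2)}$.

\smallskip\noindent
\emph{Step 1: A spanning tree.}
Take a spanning tree of the contracted piece, rooted at the cell of $o$, and represent each of its edges by an edge of $G$. Let $w_j$ be the node at which the edge from the parent cell enters $\Gamma_j$, and let $r_j$ be a neighbor of $w_j$ on $\Gamma_j$. Add the edge cells, and all edges of each $\Gamma_j$ except $(w_j,r_j)$. This gives a spanning tree $T$ of the piece, rooted at $o$, in which $\Gamma_j$ is a downward path from $w_j$ to $r_j$.

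Let $M$ be the matching of $T$ formed by the edge cells and the perfect matchings of the paths $\Gamma_j-r_j$. The set $R$ of uncovered nodes has one node in each odd cell. We claim that
\begin{equation}\label{eq:noalt}
\text{no $M$-alternating path of $T$ meets two different odd cells.}
\end{equation}
Otherwise, some subpath has its ends in different odd cells and its interior in edge cells. Its first and last edges join different cells, so they are not in $M$. Exchange matching and non-matching edges along the subpath, and cover the rest of the two odd cells by edges. The result is a Hamiltonian decomposition of $G$ with fewer than $\nu(G)$ odd cycles of length at least three, a contradiction. In particular, $M$ has no augmenting path, so it is a maximum matching of $T$.

Walk down from $r_j$ as follows. If the current node has a child, then by~\eqref{eq:noalt} that child is the upper node of an edge cell; move to the lower node of that cell. The walk ends at a leaf $z_j$, possibly $r_j$ itself. The $\nu$ walks are disjoint, because if two downward paths meet, then one contains the top node of the other. Let $Z:=\{z_1,\dots,z_\nu\}$. Exchanging edges along the walks shows that $T':=T-Z$ is a matchable rooted tree, with a maximum matching of size $|M|$. It has at least three nodes.

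\smallskip\noindent
\emph{Step 2: The skew-symmetric part.}
Mark the parents of the nodes of $Z$, and let $J'$ be given by Proposition~\ref{prop:balanced} on $T'$. Extend it to a skew-symmetric $J\in\Sigma(T)$ by giving the edges at $Z$ the weight $n^{-C_1}$, where $C_1$ is a large absolute constant.

The matrix $J'$ has $2|M|$ nonzero eigenvalues. The rank of $J$ is at most $2|M|$, because a nonzero principal Pfaffian requires a perfect matching of its index set. By the standard perturbation bounds for Hermitian matrices, the following holds if $C_1$ is large enough. The nonzero eigenvalues of $J$ are simple, they are at distance at least $1/(2n^2)$ from each other and from $0$, and their unit eigenvectors satisfy $|x_o|^2\ge1/(2n)$.

The subtree of $T$ spanned by $o$ and $Z$ contains $R$ and the nodes of all the $\Gamma_j$. A path in it uses at most two edges at $Z$, so its alternating product lies in $[1/Q,Q]$.

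\smallskip\noindent
\emph{Step 3: The kernel.}
Let $x\in\ker J$ be real. If $u$ is matched to $u'$ in $M$, then row $u'$ of $Jx=0$ reads
$$
x_u=-\sum_{y\ne u}\frac{J_{u'y}}{J_{u'u}}\,x_y .
$$
Substitute repeatedly for the covered nodes on the right. Since $T$ is a tree, the process ends with $x_u=\sum_{r\in R}c(u,r)x_r$, where the coefficients do not depend on $x$. Here $c(u,r)$ is zero unless the path from $u$ to $r$ is $M$-alternating and begins with an edge of $M$. In that case, it is plus or minus the reciprocal of the alternating product along the path.

By~\eqref{eq:noalt}, we get $x_{w_j}=c_jx_{r_j}$, where $c_j:=c(w_j,r_j)$ satisfies $|c_j|\ge1/Q$. We also get $\|x|_Z\|\le Q\,\|x|_R\|$. The restriction $x'$ of $x$ to $T'$ has $\|J'x'\|\lesssim\|x|_Z\|$, so~\eqref{eq:hautus} gives $\|x\|\lesssim\|x|_Z\|+|x_o|$. Define
$$
N:=e_oe_o^\top+\frac12\sum_{j=1}^\nu\operatorname{sign}(c_j)\big(e_{w_j}e_{r_j}^\top+e_{r_j}e_{w_j}^\top\big).
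$$
This symmetric matrix is supported by the piece, has norm at most $1$, and satisfies
$$
x^\top Nx=x_o^2+\sum_j|c_j|\,x_{r_j}^2\ge\|x\|^2/Q\qquad\text{for all }x\in\ker J .
$$

\smallskip\noindent
\emph{Step 4: Damping.}
Let $F:=e_oe_o^\top+N/(4n)$. Let $\Pi_\lambda$ be the orthogonal projection onto the eigenspace of $J$ for $i\lambda$, and set
$$
\bar F:=\sum_\lambda\Pi_\lambda F\Pi_\lambda,\qquad Y:=\sum_{\lambda\ne\lambda'}\frac{\Pi_\lambda F\Pi_{\lambda'}}{i(\lambda-\lambda')} .
$$
By Step 2, $\bar F\succeq\frac1{4n}I$ on the eigenspaces with $\lambda\ne0$. With Step 3, this gives $\bar F\succeq\sigma I$ for some $\sigma=1/Q\le1$. The matrix $Y$ is Hermitian, $\|Y\|\lesssim1$, and $JY-YJ=F-\bar F$.

Put $\gamma:=\sigma/(8\max\{1,\|Y\|\})$, $A:=J-\gamma F$ and $P:=I-2\gamma Y$. Then $\frac34I\preceq P\preceq\frac54I$. Since $\|F\|\le2$,
$$
A^\top P+PA=-2\gamma\bar F+2\gamma^2(FY+YF)\preceq-\gamma\sigma I .
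$$
Hence $\|e^{tA}\|\le2e^{-\gamma\sigma t/3}$. The real matrix $A$ is supported by the piece, and $\|A\|\lesssim1$. Dividing it by its norm completes the proof.
\end{proof}

\section{Expansion and graphons}\label{sec:exp}

\subsection{The margin and the expansion}

The upper bound in Theorem~\ref{thm:exp} is an application of Bode's sensitivity integral~\cite{fl1985}, which we derive in the form needed. The lower bound uses the following theorem of Chen, Kleinberg, Lov\'asz, Rajaraman, Sundaram and Vetta. Consider a digraph with $k$ sinks and nonnegative supplies at its nodes, and a flow that routes all supplies to the sinks. The \emph{congestion} of the flow is the maximum, over all nodes, of supply plus inflow.

\begin{lemma}[\cite{confluent2007}]\label{lem:confluent}
If there is a flow of congestion $\gamma$, then there is one of congestion at most $\gamma(1+\ln k)$ in which each node other than a sink sends all its flow along a single arc.
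\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Upper bound.}
Let $A\in\Sigma(G)$ have $\|A\|\le1$ and $r:=r(A)>0$. Its eigenvalues have real parts at most $-r$, so $nr\le-\tr A\le|L|$. This also settles the case $h=1$.

If $h<1$, choose a nonempty $X\subseteq V\setminus L$ with $k:=|\partial X|=h|X|$. Let $K$ agree with $A$ on $X\times(V\setminus X)$ and vanish elsewhere. Then $K$ has rank at most $k$, norm at most $1$, and trace zero. For $z=-r/2+i\omega$, set
$$
H(z):=K(zI-A)^{-1},\qquad D(z):=\det(I+H(z))=\frac{\det(zI-A+K)}{\det(zI-A)} .
$$
For each complex number $a$, as $\Omega\to\infty$,
$$\int_{-\Omega}^{\Omega}\ln|i\omega-a|\,d\omega=2\Omega\ln\Omega-2\Omega+\pi|\re a|+o(1).$$
The matrices $A$ and $A-K$ have the same trace, and the spectrum of $A$ lies to the left of the line $\re z=-r/2$. Therefore
$$
\int_{-\infty}^\infty\ln|D(z)|\,d\omega=2\pi\sum_{\zeta}\max\{0,\re\zeta+r/2\}\ge\pi r|X|,
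$$
where $\zeta$ runs over the eigenvalues of $A-K$. The inequality holds because $A-K$ is block triangular and its diagonal block on $X$ has trace zero.

We now bound the integral from above. For all $\omega$ we have $\|H(z)\|\le2/r$, so $\ln|D(z)|\le k\ln(1+2/r)$. For $|\omega|\ge2$, we have $\|(zI-A)^{-1}\|\le1/(|\omega|-1)$. Moreover, $\tr H(z)=z^{-1}\tr\big(KA(zI-A)^{-1}\big)$, because $\tr K=0$. Applying $\ln|1+a|\le\re a+|a|^2/2$ to the eigenvalues of $H(z)$ gives
$$
\ln|D(z)|\le|\tr H(z)|+\frac k2\|H(z)\|^2\le\frac{3k}{2(|\omega|-1)^2}.
$$
Altogether, $\pi r\le h\,(4\ln(1+2/r)+3)$. If $r\ge h$, the right side is at most $7h\ln(3/h)$, which gives~\eqref{eq:upper}. If $r<h$, there is nothing to prove.

\smallskip\noindent
\emph{Lower bound.}
Give each node supply $1$ and capacity $1+1/h$, and let $L$ be the set of sinks. Suppose that a cut removes a set $Y$ of nodes, and let $X$ be the set of nodes of $G-Y$ with no path to $L$ in $G-Y$. Then $X\cap L=\emptyset$ and $\partial X\subseteq Y$, so $|X|\le|Y|/h$. The cut must also remove the supplies outside $X\cup Y$. Its value is thus at least $(1+1/h)|Y|+n-|X|-|Y|\ge n$. By the max-flow min-cut theorem, all supplies can be routed.

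Contract the cells, each of which has at most two nodes. Make the flow paths simple, and stop each at the first cell meeting $L$. This gives a flow with $|L|$ sinks and congestion at most $4/h$. By Lemma~\ref{lem:confluent}, $V$ can be partitioned into connected unions of cells, each with one self-loop and at most $4(1+\ln|L|)/h$ nodes. Apply the second assertion of Theorem~\ref{thm:gap} to each of them.
\end{proof}

\subsection{Sampled graphs}

To prove Theorem~\ref{thm:graphon}, we need three lemmas. The first removes the logarithm when the graph is highly connected.

\begin{lemma}\label{lem:conn}
A matchable $\kappa$-connected graph on $n$ nodes, with $\kappa\ge2$ and $L\ne\emptyset$, sustains the rate $\min\{\lfloor\kappa/2\rfloor,|L|\}/(40n)$.
\end{lemma}

\begin{proof}
Let $k:=\min\{\lfloor\kappa/2\rfloor,|L|\}$. Contracting the cells gives a $k$-connected graph, in which $|L|$ nodes carry self-loops. The Gy\H{o}ri--Lov\'asz theorem~\cite{gyori1978,lovasz1977} states that a $k$-connected graph can be partitioned into $k$ connected sets of prescribed positive sizes, each containing one of $k$ prescribed nodes. Prescribe nearly equal sizes and nodes with self-loops. In the original graph, the parts induce stable matchable graphs on at most $4n/k$ nodes. Apply Theorem~\ref{thm:gap} to each.
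\end{proof}

\begin{lemma}\label{lem:linear}
If $W$ is connected and has degrees at least $d>0$, then there is $c>0$ such that $G_n\sim W$ is a.a.s.\ $\lfloor cn\rfloor$-connected.
\end{lemma}

\begin{proof}
Let $\eta$ be the minimum of $\iint W(y,y')g(y)(1-g(y'))\,dy\,dy'$ over measurable $g:[0,1]\to[0,1]$ with mean in $[d/4,1-d/4]$. It is attained by weak compactness in $L^2$, since $W$ defines a compact operator. If $\eta=0$, then $W$ vanishes almost everywhere on $\{g>0\}\times\{g<1\}$. This contradicts connectedness if $\{g>0\}$ has measure less than one, and the degree bound otherwise. So $\eta>0$.

By Chernoff's bound, $G_n$ a.a.s.\ has minimum degree at least $dn/2$. Also, $G_n$ converges to $W$ in cut distance~\cite[Chapter~10]{lovasz2012}. So a.a.s.\ at least $\eta n^2/2$ edges leave every set whose size is between $dn/4$ and $n-dn/4$. Suppose that $Y$ separates $G_n$ and $|Y|\le dn/4$. Each component of $G_n-Y$ has at least $dn/4$ nodes, and at most $|Y|n$ edges leave it. Hence $|Y|\ge\eta n/2$.
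\end{proof}

The last lemma follows the bipartite matching method of~\cite{bcb2022,bc2022,gc2025}.

\begin{lemma}\label{lem:match}
Let $W$ be a nonzero step-graphon with connected skeleton $S$. A.a.s., if $G_n$ has a Hamiltonian decomposition, then $G_n$ has a perfect matching when $n$ is even, and $G_n-v$ has one for every node $v$ when $n$ is odd.
\end{lemma}

\begin{proof}
If $S$ has no odd cycle, self-loops included, then a.a.s.\ there is no Hamiltonian decomposition~\cite{bcb2021}. Assume that it has one. Then the vectors $2z_f$ generate the lattice of integer vectors with even sum, and $\cX(S)$ has dimension $q-1$.

Let $nx$ be the vector counting the coordinates in each of the $q$ intervals. Summing $z_f$ over the $n$ steps of the cycles of a Hamiltonian decomposition gives $nx$. So a decomposition forces $x\in\cX(S)$. By the central limit theorem, $x$ is a.a.s.\ at distance at least $n^{-2/3}$ from each facet hyperplane of $\cX(S)$ in the simplex. On this event, if $x\in\cX(S)$, then $x=(1-\varepsilon)x'+\varepsilon\bar z$, where $x'\in\cX(S)$, $\bar z$ is the average of the $z_f$, and $\varepsilon$ is of order $n^{-2/3}$. Thus $nx=\sum_fa_f\,2z_f$ with every $a_f=\Omega(n^{1/3})$.

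The count vector of $G_n$ for even $n$, or of $G_n-v$ for odd $n$, differs from $\sum_f\lfloor a_f\rfloor2z_f$ by a bounded integer vector with even sum. It therefore equals $\sum_fm_f\,2z_f$ for some integers $m_f=\Omega(n^{1/3})$. Using only the coordinates, divide the nodes accordingly: for each $f=(i,j)$, take two sets of size $m_f$, one in interval $i$ and one in interval $j$.

Conditionally on the coordinates, the edges between two such sets form a random bipartite graph with a fixed positive edge probability. By Hall's theorem and a union bound, it has a perfect matching except with probability $e^{-\Omega(m_f)}$. A union bound over $f$ and $v$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphon}]
The upper bound is part of~\eqref{eq:upper}. A nonzero step-graphon with connected skeleton is connected and has degrees bounded away from zero. So Lemma~\ref{lem:linear} applies in both cases of the theorem. The graphs $G_n^L$ with $L\ne\emptyset$ are all matchable, by Lemma~\ref{lem:match} in the first case and by the Hamilton cycle in the second. Since the connectivity is linear in $n$ and $|L|\le n$, Lemma~\ref{lem:conn} gives a rate of order $|L|/n$.
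\end{proof}

\subsection{Can the restrictions be removed?}

We end with three examples. The first shows that Theorem~\ref{thm:gap} fails for directed graphs, whose margin is defined in the same way. The second shows that the lower bound of Theorem~\ref{thm:exp} fails without a hypothesis on odd cycles. The third shows that its factor $\ln|L|$ is needed, up to a factor of order $\ln\ln|L|$.

\begin{proposition}\label{prop:examples}\leavevmode
\begin{enumerate}
\item[(a)] The $n\times n$ pattern whose free entries are the first row and the subdiagonal is stable. Its margin is at most $3e^{-c\sqrt n}$ for an absolute constant $c>0$.
\item[(b)] Take a cycle of odd length $m\ge3$, and attach to each node $v$ a path $v,v',v''$ with a self-loop at $v'$. This graph is stable, with $h\ge1/2$ and $\rho\le2\pi/m$.
\item[(c)] The complete binary tree of depth $m\ge1$ with self-loops at its leaves is stable and matchable, with $h=1$ and $\rho\le16\ln(2m)/m$.
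\end{enumerate}
\end{proposition}

\begin{proof}
In each case, let $A$ have the given pattern, with $\|A\|\le1$ and $r:=r(A)>0$.

\smallskip\noindent
\emph{Case (a).} The pattern contains all companion matrices, so it is stable. Let $p(z)=z^n+\sum_kp_kz^{n-k}$ be the characteristic polynomial of $A$. Solving for $x=(zI-A)^{-1}e_1$ gives $p_kz^{n-k}/p(z)=-a_{1k}x_k$. By Cauchy--Schwarz, $\sum_k|p_k|\omega^{n-k}\le|p(i\omega)|/r$ for $\omega>0$. Hence $p(\omega)\le(3/r)|p(i\omega)|$.

Write a root as $\zeta=|\zeta|(-\cos\phi+i\sin\phi)$, with $\cos\phi>0$, and let $y:=2\omega|\zeta|/(\omega^2+|\zeta|^2)$. Then
$$
\frac{|\omega-\zeta|^4}{|i\omega-\zeta|^2\,|i\omega-\bar\zeta|^2}=\frac{(1+y\cos\phi)^2}{1-y^2\sin^2\phi}\ge1+y^2 .
$$
The product of the left sides over all roots is $(p(\omega)/|p(i\omega)|)^4$. All roots have modulus in $[r,1]$. So we can choose $\omega$ such that at least $n/(1+\log_2(1/r))$ of them have modulus in $[\omega,2\omega]$, and for these $y\ge4/5$. Taking logarithms gives $\ln^2(3/r)\ge c^2n$.

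\smallskip\noindent
\emph{Case (b).} The cycle and the edges $(v',v'')$ form the only Hamiltonian decomposition. The boundary of a loop-free set contains $v'$ whenever the set contains $v$ or $v''$, so $h\ge1/2$.

Change the sign of the two entries of $A$ on one edge of the cycle. This changes the sign of the determinant, so the new real matrix is not Hurwitz. By a diagonal unitary similarity, the sign can be spread evenly around the cycle. The result is $A$ with its forward cycle entries multiplied by $e^{i\pi/m}$ and its backward ones by $e^{-i\pi/m}$. This matrix is within $2\pi/m$ of $A$.

\smallskip\noindent
\emph{Case (c).} Going down from the root $o$, match each unmatched internal node to a child. This shows that the tree is matchable. A set $X$ of internal nodes has $2|X|$ children, so $h=1$.

Let $\Theta:=\diag((-1)^{\operatorname{depth}(v)})$ and $\tilde A:=-\Theta A\Theta$. Then $-\tilde A$ is Hurwitz, and $A-\tilde A$ is diagonal, supported on the leaves, and of norm at most $2$. The resolvents $R:=(i\omega I-A)^{-1}$ and $\tilde R:=(i\omega I-\tilde A)^{-1}$ have norm at most $1/r$, and at most $1/(|\omega|-1)$ for $|\omega|\ge2$. Their principal value integrals over $\omega$ are $\pi I$ and $-\pi I$. Hence
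$$
2\pi=\int_{-\infty}^\infty e_o^\top R\,(A-\tilde A)\,\tilde Re_o\,d\omega .
$$
Following Combes and Thomas~\cite{ct1973}, conjugate $\tilde A$ by $\diag(e^{r\operatorname{depth}(v)/8})$. This changes it by at most $r/2$ in norm, so it at most doubles the norm of $\tilde R$. Thus the restriction of $\tilde Re_o$ to the leaves has norm at most $2e^{-rm/8}\|\tilde R\|$. Since $\int\|R\|\|\tilde R\|\,d\omega\le6/r^2$, we get $r^2e^{rm/8}\le4$. If $r\ge1/m$, this gives $r\le16\ln(2m)/m$; otherwise the bound is trivial.
\end{proof}

\section{Conclusions}

We have shown that, for undirected graphs, structural stability always comes with a quantitative guarantee: a rate $n^{-O(\log n)}$ in general, and a rate of the optimal order $1/n$ for matchable graphs. For matchable graphs, the margin is determined by the expansion up to logarithmic factors. For step-graphons with connected skeleton, the $H$-property gives a margin of the order of the fraction of nodes with self-loops.

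We have not determined the worst-case margin when the number of odd cycles is unbounded. The exponent $\ln(\nu+2)$ comes from the polynomial loss in~\eqref{eq:recursion} at each non-preferred child, and we know of no stable undirected graph whose margin is of smaller order than $1/n$. Whether every stable undirected graph has polynomial margin remains open.

\end{document}
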